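# Sparse wavelet function-on-function regression beyond the restricted eigenvalue condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for sparse wavelet regression on predictor curves usually assume a restricted eigenvalue condition for the standardized wavelet coefficients. We study when this condition holds, and we obtain fast prediction rates without it.

For Daubechies wavelets, the condition fails once the curves are smoother than the wavelet in the Hölder sense. At any sufficiently large fixed sparsity, the restricted eigenvalue decays as a power of the number of coefficients, whatever the sample size. For periodic Matérn-type curves of order below the number of vanishing moments, we find three regimes and determine the exact exponent in the intermediate one.

We then propose a polynomial-time estimator. Suppose that predictors and noise are Gaussian, that each predictor is stationary with an unknown nonincreasing spectral density, and that different predictors are not nearly collinear. For every kernel with $s$ nonzero wavelet coefficient functions and polynomially bounded norm, the prediction error is $s/n$ up to logarithmic factors, provided $n$ exceeds $s$ by such factors. For an arbitrary covariance that is known, or estimated from enough curves, the additional factor is at most one plus the mutual information between the past and the future of a curve.

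**MSC 2020 subject classifications:** 62J07, 62R10, 42C40.

**Keywords and phrases:** Function-on-function regression, wavelet regularity, restricted eigenvalue, mutual information, oracle inequality.

## 1. Introduction

Regression with curves as predictors is a central topic in functional data analysis; see Ramsay and Silverman [18]. In this paper we consider the centered function-on-function model

$$y(t)=\sum_{q=1}^Q\int_0^1\beta_q(t,u)z_q(u)\,du+\varepsilon(t),\qquad 0\le t\le1, \tag{1.1}$$

in which the covariance function of the noise is unrestricted.

Wavelets turn (1.1) into a high-dimensional linear model with sparse coefficients. Zhao *et al.* [25] applied the Lasso to such a model for scalar responses. Luo *et al.* [14] treated functional responses by signal compression. With $n$ observations and $p$ coefficient functions, of which $s$ are nonzero, they obtained a prediction error of order $s\ln p/(n\kappa^2)$. Here $\kappa$ is the restricted eigenvalue of Bickel *et al.* [1], computed from the standardized wavelet coefficients. Similar constants govern the group Lasso (Lounici *et al.* [13]).

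The value of these bounds depends on the size of $\kappa$, about which two things are known. Roche [21] showed that the unstandardized condition cannot hold in infinite dimensions. Standardization, however, is a diagonal preconditioner, and it succeeds when the wavelet has enough Sobolev regularity (Dahmen and Kunoth [6], Cohen [5]). Neither fact settles the case of smooth curves, such as the squared exponential process simulated in [14].

Best subset selection needs no eigenvalue condition. For general designs, however, Zhang *et al.* [24] showed under a complexity assumption that efficient estimators with sparse output cannot match it. The known efficient methods for ill-conditioned designs need other structure:

- Kelner *et al.* [9] require a precision matrix whose graph has small treewidth.
- Kelner *et al.* [10, 11] allow a few outlying eigenvalues or latent factors.
- Chandrasekaran *et al.* [3] require a random support.
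- Koltchinskii and Minsker [12] analyze functional regression with well separated spikes.
- Ostrovskii [16] estimates sums of sinusoids without separation, which corresponds to spikes and a band-limited design.

The wavelet coefficients of a smooth stationary process typically have a dense precision matrix, and the supports of interest cluster around singularities. These results therefore do not cover them.

We first show that $\kappa$ is governed by the regularity of the wavelet itself. The wavelet coefficients of all functions smoother than the wavelet satisfy a common linear identity, which destroys the condition. Between the Sobolev and Hölder thresholds, $\kappa$ decays as a power of $s$ determined by the $L^\nu$ smoothness exponents of the wavelet.

Our main result is that fast rates survive this failure. We expand the predictor curves in a second multiscale basis, adapted to both the covariance and the original wavelets. In this basis the design is well conditioned, and each original wavelet involves only logarithmically many small blocks. A single convex program then attains the rate $s/n$ up to logarithmic factors, for every support. The method is data-driven for stationary Gaussian curves with nonincreasing spectral density. This class contains the Matérn, squared exponential and powered exponential families at every length scale.

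The closest earlier work is [9], from which we take the idea of a sparsifying preconditioner built by recursive splitting. We replace its exact conditional independence by a bound on mutual information. Nested moment constraints appear in Tausch and White [22], operator-adapted bases in Owhadi [17], and hierarchical low-rank factorizations in Chandrasekaran *et al.* [4].

Section 2 treats the restricted eigenvalue condition. Section 3 introduces the estimator, and Section 4 gives its oracle inequalities. Section 5 is a discussion. The proofs are in the Appendix.

## 2. Wavelet transformation and restricted eigenvalues

### 2.1. The transformed model

Let $\phi$ and $\psi$ be a bounded, compactly supported orthonormal scaling function and wavelet, with filter length $L_0$ and $L$ vanishing moments. Let $\{\psi_\lambda\}$ be the periodized basis of $L^2[0,1]$. We write $|\lambda|\ge0$ for the level, and assign level zero to the constant function. Put $N=2^M$ with $M\ge1$, and $p=QN$.

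The curve $z_q$ is represented by a vector $\mathbf z_q\in\mathbb R^N$. This vector holds either its values on an equally spaced grid or its scaling coefficients at level $M$. Let $\boldsymbol\psi_\lambda\in\mathbb R^N$, $|\lambda|<M$, be the rows of the discrete wavelet transformation (DWT). In the second representation, $\boldsymbol\psi_\lambda^{\mathrm T}\mathbf z_q=\langle z_q,\psi_\lambda\rangle$. As in [14], we work with the finite model

$$y(t)=\sum_{q,\lambda}(\boldsymbol\psi_\lambda^{\mathrm T}\mathbf z_q)\beta_{q\lambda}(t)+\varepsilon(t)=\mathbf z^{\mathrm T}\mathbf b(t)+\varepsilon(t), \tag{2.1}$$

where $\mathbf z\in\mathbb R^p$ concatenates the $\mathbf z_q$. We call $\mathbf b$ *$s$-sparse* if at most $s$ of the functions $\beta_{q\lambda}$ are nonzero.

Let $\mathbf S$ be the sample or population second moment matrix of the wavelet coefficients, scaled to have unit diagonal. For a fixed $c_0\ge1$, define

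$$\kappa_N(s)=\min_{|\mathcal J|\le s}\ \min_{\substack{\delta\ne0\\ \|\delta_{\mathcal J^c}\|_1\le c_0\|\delta_{\mathcal J}\|_1}}\frac{(\delta^{\mathrm T}\mathbf S\delta)^{1/2}}{\|\delta_{\mathcal J}\|_2}.$$

Adding predictor curves can only decrease $\kappa_N(s)$, so in this section we take $Q=1$.

Let $\nabla_x^L$ be the $L$-th difference with step $x$. For $2\le\nu\le\infty$, put

$$w_\nu(t)=\sup_{|x|\le t}\|\nabla_x^L\psi\|_{L^\nu(\mathbb R)},\qquad \alpha_\nu=\sup\{\tau\ge0:w_\nu(t)=O(t^\tau)\text{ as }t\to0\}.$$

Thus $\alpha_2$ is the Sobolev exponent of $\psi$, and $\alpha_\infty$ is its Hölder exponent. All Daubechies wavelets, including the Haar wavelet, have $\alpha_\infty<L$.

### 2.2. Curves smoother than the wavelet

The first theorem is deterministic. We write $C^h$ for the Hölder–Zygmund space on $[0,1]$, and no periodicity is required.

**Theorem 2.1.** *Let $\alpha_\infty<\tau<h<L$, and fix a wavelet $\psi_{\lambda_0}$ supported, before periodization, in $[3/8,5/8]$. Suppose that the curves $z_1,\dots,z_n$ satisfy*

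$$\sum_{i=1}^n\|z_i\|_{C^h}^2\le R^2\sum_{i=1}^n\langle z_i,\psi_{\lambda_0}\rangle^2,$$

*and that no column of the design is zero. There are $C$ and $s_0$, depending only on $\psi,\lambda_0,\tau,h,R$, such that the following hold for $s_0\le s\le N$.*

*(a). For the exact wavelet coefficients, $\kappa_N(s)\le CN^{-(h-\tau)}$.*

*(b). For the DWT of the grid values, $\kappa_N(s)\le CN^{-(h-\tau)\min(h,1)/(2h+2)}$.*

Neither constant depends on $n$, so collecting more curves does not help. The wavelet used in [14] has $L=10$ and $\alpha_\infty\le\alpha_2\approx3.40$ (Villemoes [23]). For a fixed squared exponential process, part (a) gives $\kappa_N(s)=O(N^{-6.5})$ with high probability.

### 2.3. Matérn-type curves

Let $H^r$ be the periodic Sobolev space. We say that a centered process $z$ has *order $r$* if $\operatorname{Var}\langle z,g\rangle\asymp\|g\|_{H^{-r}}^2$ uniformly in $g\in L^2[0,1]$. The periodic Matérn process with smoothness parameter $r-1/2$ is an example. For the population matrix $\mathbf S$, put $\kappa(s)=\inf_N\kappa_N(s)$. Define

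$$\gamma(\theta)=\alpha_\nu+\theta,\qquad\text{where }\theta=\tfrac12-\tfrac1\nu\in[0,\tfrac12].$$

**Theorem 2.2.** *Let $z$ have order $r$, where $1/2<r<L$.*

*(a). If $r<\alpha_2$, then $\inf_s\kappa(s)>0$.*

*(b). If $\alpha_2<r<\alpha_\infty+1/2$, then $\gamma(\theta)=r$ has a unique solution $\theta_r\in(0,1/2)$, and*

$$\kappa(s)=s^{-\theta_r+o(1)}\qquad\text{as }s\to\infty.$$

*(c). If $r>\alpha_\infty+1/2$, then $\kappa(s)=0$ for all sufficiently large $s$.*

Part (a) is the known preconditioning result, included for completeness. Regime (b) does occur: the Daubechies wavelet with $L=2$ has $\alpha_2=1$ and $\alpha_\infty\approx0.55$ (Daubechies [7], Chapter 7). In this regime the proof also shows that the compatibility constant, obtained by replacing $\|\delta_{\mathcal J}\|_2$ with $\|\delta_{\mathcal J}\|_1/\sqrt s$, stays bounded away from zero.

## 3. Covariance-adapted approach

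For a nonnegative definite matrix $\mathbf C$, write $\|g\|_{\mathbf C}^2=g^{\mathrm T}\mathbf Cg$. For a vector of functions, write $\|\mathbf b\|_{\mathbf C}^2=\int_0^1\mathbf b(t)^{\mathrm T}\mathbf C\mathbf b(t)\,dt$. We omit the subscript when $\mathbf C$ is the identity.

### 3.1. Expansion adapted to a working covariance

Let $\mathbf C$ be a positive definite $N\times N$ matrix, and let $\mathbb R^I$ denote the vectors supported in $I\subset\{1,\dots,N\}$. Each cut $1\le m<N$ divides $\mathbf C$ into blocks $\mathbf C_{11},\mathbf C_{12},\mathbf C_{22}$. Define

$$\mathcal I(\mathbf C)=\max_m\frac12\ln\frac{\det\mathbf C_{11}\det\mathbf C_{22}}{\det\mathbf C},\qquad \mathcal R(\mathbf C)=\max_m\operatorname{rank}\mathbf C_{12}.$$

The first quantity is the largest mutual information between the past and the future of a Gaussian vector with covariance $\mathbf C$.

Equip $\mathbb R^N$ with the inner product $v^{\mathrm T}\mathbf C^{-1}v'$. Consider the cosines of the principal angles between $\mathbb R^{\{1,\dots,m\}}$ and $\mathbb R^{\{m+1,\dots,N\}}$. Let $k_\delta(\mathbf C)$ be the maximum over $m$ of the number of cosines exceeding $\delta$, and set $k(\mathbf C)=k_{1/(2M)}(\mathbf C)$. Let $P_m$ be the orthogonal complement in $\mathbb R^{\{1,\dots,m\}}$ of the principal directions whose cosines exceed $1/(2M)$.

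We also fix a subspace $U\subset\mathbb R^N$. It will hold the directions in which $\mathbf C$ may underestimate the true covariance. We say that $\boldsymbol\psi_\lambda$ *straddles* $I$ if it has nonzero entries both inside and outside $I$.

The construction runs down the tree of dyadic intervals. At the root $I_0=\{1,\dots,N\}$, set $V_{I_0}=\mathbb R^N$. Suppose that $I$ is cut at $m$ into a left half $I_1$ and a right half $I_2$. For $c=1,2$, let $V_{I_c}$ consist of the vectors $v\in V_I\cap\mathbb R^{I_c}$ such that

1. $\boldsymbol\psi_\lambda^{\mathrm T}v=0$ for every wavelet straddling $I_c$;
2. $u^{\mathrm T}\mathbf C^{-1}v=0$ for every $u\in U$;
3. $v\in P_m$, if $c=1$.

Let $W_I$ be the $\mathbf C^{-1}$-orthogonal complement of $V_{I_1}+V_{I_2}$ in $V_I$. At a leaf, set $W_I=V_I$. Then $\mathbb R^N=\bigoplus_IW_I$, and this is our expansion of the predictor curve.

The kernel is expanded in the dual spaces $G_I=(\sum_{I'\ne I}W_{I'})^\perp$, where $\perp$ is Euclidean. Every $g\in\mathbb R^N$ can be written uniquely as $\sum_Ig_I$ with $g_I\in G_I$.

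**Theorem 3.1.** *For every $\mathbf C$ and $U$, the following hold.*

*(a). $\dim G_I\le2\{Mk(\mathbf C)+2L_0M+1+\dim U\}$.*

*(b). Each $\boldsymbol\psi_\lambda$ has at most $M+1$ nonzero components.*

*(c). $\sum_I\|g_I\|_{\mathbf C}^2\le4\|g\|_{\mathbf C}^2$ for all $g$.*

*(d). $G_I\perp U$ for all $I\ne I_0$.*

No eigenvalue of $\mathbf C$ appears in this theorem. The next lemma controls the sizes of the blocks. Let $\mathbf T(f)$ be the $N\times N$ Toeplitz matrix with entries $(2\pi)^{-1}\int_{-\pi}^\pi f(\omega)e^{\mathrm i(a-a')\omega}d\omega$.

**Lemma 3.2.** *(a). $k_\delta(\mathbf C)\le\min\{2\mathcal I(\mathbf C)/\delta^2,\ \mathcal R(\mathbf C)\}$.*

*(b). If $(1-\frac1{8M})\mathbf C\preceq\mathbf C'\preceq(1+\frac1{8M})\mathbf C$, then $k(\mathbf C')\le k_{1/(4M)}(\mathbf C)$.*

*(c). Let $f$ be even, positive and Lipschitz on the circle, and let $v_j$ be the Fourier coefficients of $\ln f$. Then $\mathcal I(\mathbf T(f))\le\frac12\sum_{j\ge1}j|v_j|^2$.*

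### 3.2. Estimation of the working covariance

We set aside $n_0$ observations of the predictors, and their responses are not needed. Let $\widehat{\boldsymbol\Sigma}_q$ be their second moment matrix for the $q$-th curve. Fix a ridge parameter $0<\zeta\le1$, and put $\Lambda=\lceil\ln(N/\zeta)\rceil$.

For a stationary curve, the following algorithm estimates the spectrum from below. It places in $U$ the frequencies at which the spectrum drops too quickly to be followed.

**Algorithm 3.1.** If $N<100\Lambda$, return $\mathbf C_q=\mathbf I$ and $U_q=\mathbb R^N$. Otherwise put $J=\lfloor N/(7\Lambda)\rfloor$ and $\omega_l=l\pi/J$.

1. Let $u$ be the $\Lambda$-fold convolution of a constant sequence of length $\lfloor N/\Lambda\rfloor$. Pad it with zeros to length $N$ and scale it to unit norm. Put $u_l(a)=u(a)e^{\mathrm ia\omega_l}$.
2. For $2\le l\le J$, compute $\widehat F_l=u_l^*\widehat{\boldsymbol\Sigma}_qu_l+\zeta$. Let $\mu_l$ be the largest number $2^j\zeta$, with $j$ an integer, that does not exceed $\min_{2\le l'\le l}\widehat F_{l'}$. Put $\mu_{J+1}=\mu_{J+2}=\zeta$.
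3. Let $F_0$ be the even function with $F_0(\omega_l)=\mu_{l+2}$ for $0\le l\le J$ and with $\ln F_0$ linear between these points. Set $\mathbf C_q=\mathbf T(F_0)$.
4. Call $l\in\{0,\dots,J-1\}$ *good* if $l\ge3$ and $\mu_{l-1}=\mu_{l+3}$. Let $U_q$ be spanned by the real and imaginary parts of $(a^je^{\mathrm ia\omega_l})_{a=1}^N$, for $0\le j<330\Lambda$ and all $l$ that are not good.

### 3.3. Estimation of the kernel and choice of tuning parameters

Apply Section 3.1 to each pair $(\mathbf C_q,U_q)$. This divides $\mathbb R^p$ into at most $p$ nonzero blocks, which we index by $B$. Let $d$ be their largest dimension.

Let $\mathbf Z$ be the $n\times p$ predictor matrix of the remaining $n$ observations, and let $\mathbf Y(t)$ be their responses. Put $\|\mathbf a\|_n^2=n^{-1}\|\mathbf Z\mathbf a\|^2+\zeta\|\mathbf a\|^2$. Our estimate is

$$\widehat{\mathbf b}=\arg\min_{\mathbf a}\Big\{\frac1n\|\mathbf Y-\mathbf Z\mathbf a\|^2+\zeta\|\mathbf a\|^2+2\rho\sum_B\|\mathbf a_B\|_n\Big\}. \tag{3.1}$$

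Given a bound $\sigma^2$ on $E\|\varepsilon\|^2$ and a level $0<\eta<1/4$, we take

$$\ell=\ln(p/\eta),\qquad \rho=2\sigma(\sqrt d+\sqrt{2\ell})/\sqrt n.$$

The sparsity $s$ is not used. The blocks are obtained by linear algebra on $N\times N$ matrices. The coordinates of $\widehat{\mathbf b}$ lie in the span of the $n$ responses, so (3.1) is a second-order cone program of polynomial size. Given the inner products of the responses, it can be solved to any prescribed accuracy in polynomially many arithmetic operations.

## 4. Oracle inequalities in high-dimensional settings

We use three conditions. None of them restricts the eigenvalues of the covariance of a single curve.

**Condition 1.** *The observations are independent and identically distributed, and $\mathbf z\sim N(0,\boldsymbol\Sigma)$. The noise is a centered Gaussian element of $L^2[0,1]$, independent of $\mathbf z$, with $E\|\varepsilon\|^2\le\sigma^2$.*

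**Condition 2.** *Let $\boldsymbol\Sigma_q$ be the covariance of $\mathbf z_q$. For some $A\ge1$, we have $\operatorname{diag}(\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_Q)\preceq A\boldsymbol\Sigma$.*

Condition 2 is automatic when $Q=1$. For the equicorrelated curves simulated in [14], it holds with $A=(1-\rho_{\rm curve})^{-1}$.

**Condition 3.** *For some $s\ge1$ there is an $s$-sparse $\mathbf b^*$ with $\|\mathbf b-\mathbf b^*\|_{\boldsymbol\Sigma}^2+\zeta\|\mathbf b^*\|^2\le s\sigma^2/n$.*

This condition allows approximate sparsity. If $\mathbf b$ is exactly $s$-sparse and $\|\mathbf b\|^2\le\sigma^2n^a$, it holds with $\zeta=n^{-1-a}$.

We measure the error by

$$\mathcal E=\|\widehat{\mathbf b}-\mathbf b\|_{\boldsymbol\Sigma}^2+\frac1n\|\mathbf Z(\widehat{\mathbf b}-\mathbf b)\|^2.$$

The first term is the excess prediction error for a new observation. The second is the in-sample error studied in [14]. In the next two theorems, $C$ depends only on $A$ and $L_0$.

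**Theorem 4.1.** *Assume Conditions 1–3. Suppose that for each $q$,*

$$A^{-1}\mathbf T(f_q)\preceq\boldsymbol\Sigma_q\preceq\mathbf T(f_q),$$

*where the unknown $f_q\ge0$ is even and nonincreasing on $(0,\pi]$, with $(2\pi)^{-1}\int f_q\le1$. Use Algorithm 3.1, and put $D=M(\Lambda^2M^4+\ell)$. If $n_0\ge C\ell$ and $n\ge CsD$, then with probability at least $1-4\eta$,*

$$\mathcal E\le C\sigma^2\frac{sD}{n}. \tag{4.1}$$

When $p$, $1/\zeta$ and $1/\eta$ are polynomial in $n$, we have $D=O(\ln^7n)$. The class contains white noise predictors, for which the minimax rate is $\sigma^2s\ln(p/s)/n$ even for a scalar response (Raskutti *et al.* [19]). Hence (4.1) is optimal over the class up to logarithmic factors.

The spectral assumption holds for the grid values of every process whose covariance function is $\int_{(0,\infty)}e^{-x(u-u')^2}\Pi(dx)$, with $\Pi$ a probability measure. Indeed, for $0<x<1$, Jacobi's identity

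$$\sum_{j\in\mathbb Z}x^{j^2}e^{\mathrm ij\omega}=\prod_{j\ge1}(1-x^{2j})(1+2x^{2j-1}\cos\omega+x^{4j-2})$$

shows that each sampled Gaussian kernel has a decreasing spectrum. These mixtures include the Matérn, squared exponential, powered exponential and rational quadratic families, described in Rasmussen and Williams [20]. The bound is uniform in their smoothness and length scale. In particular, it holds for designs on which Theorem 2.1 rules out the restricted eigenvalue condition.

The next theorem makes no assumption on the form of $\boldsymbol\Sigma_q$.

**Theorem 4.2.** *Assume Conditions 1–3. Put $\mathcal I=\max_q\mathcal I(\boldsymbol\Sigma_q+\zeta\mathbf I)$, $\mathcal R=\max_q\mathcal R(\boldsymbol\Sigma_q+\zeta\mathbf I)$ and*

$$D=M\{M+M\min(M^2\mathcal I,\mathcal R)+\ell\}.$$

*Take $U_q=\{0\}$, and let $\mathbf C_q-\zeta\mathbf I$ be one of the following:*

*(a). $\boldsymbol\Sigma_q$, if it is known;*

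*(b). $\widehat{\boldsymbol\Sigma}_q$, if $n_0\ge CM^2(N+\ell)$;*

*(c). the average of $\widehat{\boldsymbol\Sigma}_q$ over cyclic shifts, if $\boldsymbol\Sigma_q$ is circulant and $n_0\ge CM^2\ell$.*

*If $n\ge CsD$, then (4.1) holds with probability at least $1-4\eta$.*

A linear state space model with a state of fixed dimension has bounded $\mathcal R$, however its coefficients vary in time. For such predictors $D=O(\ln N\,\ln(p/\eta))$. Case (b) involves the grid size $N$ rather than $p=QN$, so it still allows $p\gg n+n_0$.

Finally, the best finite dimensional approximations to the signal, which are the target of [14], can be matched without any eigenvalue gap.

**Corollary 4.3.** *Let $[\,\cdot\,]_m$ denote the singular value decomposition truncated to $m$ terms. On the event (4.1), for all $m$,*

$$n^{-1/2}\|[\mathbf Z\widehat{\mathbf b}]_m-\mathbf Z\mathbf b\|\le n^{-1/2}\|[\mathbf Z\mathbf b]_m-\mathbf Z\mathbf b\|+2\sigma\sqrt{CsD/n}.$$

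## 5. Discussion

For smooth predictors, the restricted eigenvalue condition fails because the wavelet is rougher than the data. Under the conditions of Section 4, this failure costs only logarithmic factors in prediction, provided the past of a curve carries a polylogarithmic amount of information about its future.

We have not optimized the logarithmic factors, and we report no numerical study. The estimate need not be sparse in the original wavelet basis, and we make no claim about recovering individual coefficients. The two boundary values of $r$ in Theorem 2.2 remain open.

Some knowledge of the covariance appears to be necessary when few curves are available. The conditional lower bounds of Buhai *et al.* [2] and Kelner *et al.* [11] use unknown covariances that are low-rank perturbations of the identity, and these have bounded $\mathcal R$.

## Appendix: Proofs of theorems

### A.1. A linear identity for smooth functions

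Throughout A.1–A.3, $\theta=1/2-1/\nu$ and $\nu'$ is the conjugate exponent. For a sequence $e$, we write $e_j$ for its part at level $j$. Let $\mathcal A$ index the $\psi_\lambda$ whose supports meet $[1/4,3/4]$. All but finitely many of these supports avoid the endpoints.

We use the standard embeddings and duality of Besov spaces, and the following direct estimate (Cohen [5], Chapter 3). For $0<\tau<L$,

$$\big\|(\langle v,\psi_\lambda\rangle)_{\lambda\in\mathcal A,\,|\lambda|=j}\big\|_\nu\le C2^{-j(\tau+\theta)}\|v\|_{B^\tau_{\nu,\infty}[0,1]}. \tag{A.1}$$

In the periodic spaces, (A.1) holds with all $\lambda$ included. Moreover, for $0<r<L$,

$$\sum_\lambda2^{2r|\lambda|}\langle v,\psi_\lambda\rangle^2\le C\|v\|_{H^r}^2. \tag{A.2}$$

These estimates use the vanishing moments of $\psi$ but not its smoothness. The functions $\nabla_x^L\psi_\lambda$ at one level have supports with bounded overlap. Therefore, for $|x|\le t$,

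$$\Big\|\nabla_x^L\sum_{|\lambda|=j}e_\lambda\psi_\lambda\Big\|_{L^\nu}\le C2^{j\theta}\|e_j\|_\nu\,w_\nu(2^jt). \tag{A.3}$$

The same bound holds without $\nabla_x^L$ if $w_\nu$ is replaced by $1$.

**Lemma A.1.** *Let $2\le\nu\le\infty$ and $\alpha_\nu<\tau<L$, and let $\lambda_0$ be as in Theorem 2.1. There is a sequence $(c_\lambda)_{\lambda\in\mathcal A}$ with $c_{\lambda_0}=1$ and $\sum_j2^{-j(\tau+\theta)}\|c_j\|_{\nu'}<\infty$, such that*

$$\sum_\lambda c_\lambda\langle v,\psi_\lambda\rangle=0\qquad\text{for all }v\in\mathcal V=\bigcup_{\tau_1>\tau}B^{\tau_1}_{\nu,\infty}[0,1].$$

*Proof.* Let $\mathcal X$ be the Banach space of sequences on $\mathcal A$ with $2^{j(\tau+\theta)}\|e_j\|_\nu\to0$, normed by the supremum of these numbers. Its dual consists of the sequences with the stated summability. By (A.1), the coefficient sequences of $\mathcal V$ form a linear subspace of $\mathcal X$. By the Hahn–Banach theorem, it suffices to show that the unit sequence at $\lambda_0$ is not in the closure of this subspace.

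Suppose that it is. Then for every $\xi>0$ there are $v\in\mathcal V$ and $e\in\mathcal X$ with $\|e\|_{\mathcal X}\le\xi$ and

$$\psi_{\lambda_0}=v+\sum_\lambda e_\lambda\psi_\lambda\quad\text{almost everywhere on }[1/4,3/4].$$

The sum over levels converges absolutely in $L^\nu$.

Let $|x|\le t\le1/(8L)$. Wherever $\nabla_x^L\psi_{\lambda_0}$ is nonzero, all its evaluation points lie in $[1/4,3/4]$. The modulus of smoothness of $\psi_{\lambda_0}$ is at least $w_\nu(t)$. So (A.3) gives

$$w_\nu(t)\le C_vt^\tau+C\xi\sum_{j\ge0}2^{-j\tau}w_\nu(2^jt),$$

where $C$ does not depend on $\xi$ or $v$.

Fix $\tau'\in(\alpha_\nu,\tau)$, and let $\Omega(t)=\sup_{t'\ge t}w_\nu(t')/t'^{\tau'}$. This is finite because $w_\nu$ is bounded. The last display implies

$$\Omega(t)\le C_v'+C\xi\,\Omega(t)\sum_{j\ge0}2^{-j(\tau-\tau')}.$$

For small $\xi$ we obtain $\Omega(t)\le2C_v'$ for all $t>0$. Hence $\alpha_\nu\ge\tau'$, a contradiction. ∎

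### A.2. Proof of Theorem 2.1

Put $a_\lambda^2=n^{-1}\sum_i\langle z_i,\psi_\lambda\rangle^2$, and rescale the curves so that $a_{\lambda_0}=1$. By (A.1), $a_\lambda\le C2^{-|\lambda|(h+1/2)}$ on $\mathcal A$. Take $c$ from Lemma A.1 with $\nu=\infty$, extended by zero outside $\mathcal A$. Then

$$\sum_{|\lambda|\ge j}|c_\lambda|a_\lambda\le C2^{-j(h-\tau)}. \tag{A.4}$$

Choose $j_1>|\lambda_0|$ for which the right side is at most $1/2$, and let $\mathcal J=\{\lambda:|\lambda|<j_1\}$.

For (a), take $s_0=2^{j_1}$ and $\delta_\lambda=c_\lambda a_\lambda$ for $|\lambda|<M$. Since $\delta_{\lambda_0}=1$, this vector satisfies the cone constraint, and $\|\delta_{\mathcal J}\|_2\ge1$. By Lemma A.1, for each $i$,

$$\sum_{|\lambda|<M}c_\lambda\langle z_i,\psi_\lambda\rangle=-\sum_{|\lambda|\ge M}c_\lambda\langle z_i,\psi_\lambda\rangle.$$

Minkowski's inequality and (A.4) give $(\delta^{\mathrm T}\mathbf S\delta)^{1/2}\le CN^{-(h-\tau)}$.

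For (b), put $h_0=\min(h,1)/2$. Up to a common factor, the DWT coefficients are $\langle z_i^N,\psi_\lambda\rangle$, where $z_i^N$ is the periodization of $\sum_az_i(a/N)\phi(N\cdot-a)$. The integer translates of $\phi$ sum to one, so $\|z_i^N-z_i\|_{L^1}\le CN^{-h_0}\|z_i\|_{C^h}$. Column $\lambda$ therefore changes by at most $C2^{|\lambda|/2}N^{-h_0}$ in root mean square.

Let $a_\lambda'$ be the new root mean square of column $\lambda$. Choose $j_2\le M$ with $2^{j_2}\asymp N^{h_0/(h+1)}$, and put $\delta_\lambda=c_\lambda a_\lambda'$ for $|\lambda|<j_2$ and $\delta_\lambda=0$ otherwise. The changes in the columns, weighted by $|c_\lambda|$, sum to at most $C2^{j_2(\tau+1)}N^{-h_0}$. This quantity and the truncation error $C2^{-j_2(h-\tau)}$ are both $O(N^{-h_0(h-\tau)/(h+1)})$. If $s_0$, and hence $N$, is large enough, the cone constraint still holds and $\delta_{\lambda_0}\ge3/4$. The bound follows as in (a). ∎

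### A.3. Proof of Theorem 2.2

By Hölder's inequality, $\alpha_\nu$ is a concave function of $\theta$. By compact support it is nonincreasing. By the Besov embedding, $\gamma(\theta)=\alpha_\nu+\theta$ is nondecreasing. Thus $\gamma$ is continuous, concave and nondecreasing, and so it is strictly increasing until it reaches its maximum. In case (b) this gives a unique $\theta_r$, with $\gamma<r$ on its left and $\gamma>r$ on its right.

Let $a_\lambda^2=\operatorname{Var}\langle z,\psi_\lambda\rangle$. Then $a_\lambda\asymp2^{-r|\lambda|}$. The upper bound follows from (A.2) by duality. The lower bound follows from the Fourier series of $\psi_\lambda$, because the Fourier transform of $\psi$ is bounded away from zero on some interval.

For a finite sequence $\delta$, put $g_\delta=\sum_\lambda\delta_\lambda\psi_\lambda/a_\lambda$. By the definition of order and (A.2),

$$(\delta^{\mathrm T}\mathbf S\delta)^{1/2}\asymp\|g_\delta\|_{H^{-r}}\le C\|\delta\|_2. \tag{A.5}$$

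So the map $\delta\mapsto g_\delta$ extends continuously to $\ell_2$.

*Lower bound.* Let $\theta<1/2$ satisfy $\gamma(\theta)>r$. Put $\tau=r-\theta>0$, and choose $\tau_1\in(\tau,\alpha_\nu)$. For a finite sequence $e$, let $f=\sum e_\lambda a_\lambda\psi_\lambda$. By (A.3),

$$2^{i\tau}\sup_{|x|\le2^{-i}}\|\nabla_x^Lf\|_{L^\nu}\le C\sum_j\|e_j\|_\nu\,2^{(i-j)\tau}\min\{1,2^{(j-i)\tau_1}\}.$$

Young's inequality gives $\|f\|_{B^\tau_{\nu,\nu}}\le C\|e\|_\nu$. We have $\langle g_\delta,f\rangle=\sum\delta_\lambda e_\lambda$. Duality, followed by Hölder's inequality for the Littlewood–Paley blocks, yields

$$\|\delta\|_{\nu'}\le C\|g_\delta\|_{B^{-\tau}_{\nu',\nu'}}\le C\|g_\delta\|_{B^{1/2-r}_{1,1}}^{2\theta}\|g_\delta\|_{H^{-r}}^{1-2\theta}.$$

The periodic form of (A.1) with $\nu=\infty$ and duality give $\|g_\delta\|_{B^{1/2-r}_{1,1}}\le C\|\delta\|_1$. On the cone, $\|\delta\|_1\le(1+c_0)s^{1/\nu}\|\delta\|_{\nu'}$. Since $1-2\theta=2/\nu$, we conclude that

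$$\|\delta_{\mathcal J}\|_2\le\|\delta\|_{\nu'}\le Cs^\theta\|g_\delta\|_{H^{-r}}.$$

Thus $\kappa(s)\ge C^{-1}s^{-\theta}$. We also obtain $\|\delta_{\mathcal J}\|_1\le C\sqrt s\,\|g_\delta\|_{H^{-r}}$, which is the compatibility bound. Taking $\theta=0$ proves (a). Letting $\theta\downarrow\theta_r$ proves the lower bound in (b).

*Upper bound.* Let $\gamma(\theta)<r$, choose $\tau\in(\alpha_\nu,r-\theta)$, and take $c$ from Lemma A.1. The sequence $\delta_\lambda=c_\lambda a_\lambda$ is nonzero and belongs to $\ell_{\nu'}\subset\ell_2$. Since $H^r\subset B^{r-\theta}_{\nu,\infty}\subset\mathcal V$, the element $g_\delta\in H^{-r}$ annihilates $H^r$. Hence $g_\delta=0$.

Let $\mathcal J$ index the $s$ largest entries of $|\delta|$. By (A.5) and Stechkin's inequality,

$$\|g_{\delta_{\mathcal J}}\|_{H^{-r}}=\|g_{\delta_{\mathcal J^c}}\|_{H^{-r}}\le C\|\delta_{\mathcal J^c}\|_2\le Cs^{-\theta}\|\delta\|_{\nu'}.$$

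Since $\|\delta_{\mathcal J}\|_2\ge\|\delta\|_\infty>0$, we get $\kappa(s)\le Cs^{-\theta}$. Letting $\theta\uparrow\theta_r$ completes (b).

In case (c) we may take $\theta=1/2$, so that $\delta\in\ell_1$. For large $s$ we have $\|\delta_{\mathcal J^c}\|_1\le\|\delta_{\mathcal J}\|_1$. For large $M$, the truncation of $\delta$ to the levels below $M$ then lies in the cone. Its image in $H^{-r}$ tends to $g_\delta=0$ as $M\to\infty$, so $\kappa(s)=0$. ∎

### A.4. Proof of Theorem 3.1

(a). The discrete wavelets at level $j$ are cyclic shifts of one vector by multiples of $N2^{-j}$. That vector is supported in a cyclic interval of length at most $L_0N2^{-j}$. If a wavelet straddles $I$, its interval contains an endpoint of $I$. Counting the constant vector, at most $2L_0M+1$ wavelets straddle $I$.

A wavelet straddling an ancestor of $I$ either straddles $I$ or vanishes on $I$. Therefore $V_I$ is cut out of $\mathbb R^I$ by the wavelets straddling $I$, by the constraints from $U$, and by at most $M$ constraints of the form $v\in P_m$. Its codimension in $\mathbb R^I$ is at most

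$$c_1=Mk(\mathbf C)+2L_0M+1+\dim U.$$

Hence $\dim G_I=\dim W_I\le|I|-(|I_1|-c_1)-(|I_2|-c_1)=2c_1$. At a leaf the dimension is at most one.

(b). The component $g_I$ vanishes exactly when $g\perp W_I$. If the support of $\boldsymbol\psi_\lambda$ is not contained in $I$, this wavelet vanishes on $I$ or straddles $I$. In either case it is orthogonal to $V_I\supset W_I$. At most $M+1$ dyadic intervals contain its support.

(c). Write $|v|^2=v^{\mathrm T}\mathbf C^{-1}v$ and $\delta=1/(2M)$. Each $v\in V_I$ equals $v_I+v'+v''$, where $v_I\in W_I$, $v'\in V_{I_1}$ and $v''\in V_{I_2}$. We have $|v|^2=|v_I|^2+|v'+v''|^2$. Since $v'\in P_m$,

$$(1-\delta)(|v'|^2+|v''|^2)\le|v'+v''|^2\le(1+\delta)(|v'|^2+|v''|^2).$$

We have $(1-\delta)^M\ge1/2$ and $(1+\delta)^M\le2$. Induction over the $M$ levels therefore gives

$$\tfrac12\sum_I|v_I|^2\le\Big|\sum_Iv_I\Big|^2\le2\sum_I|v_I|^2\qquad(v_I\in W_I).$$

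Put $m_I=\sup\{g^{\mathrm T}v:v\in W_I,\ |v|\le1\}$. Recall that $\|g\|_{\mathbf C}=\sup_{|v|\le1}g^{\mathrm T}v$ and $g_I^{\mathrm T}v=g^{\mathrm T}v_I$. The left inequality gives $\|g_I\|_{\mathbf C}^2\le2m_I^2$. The right inequality gives $\sum_Im_I^2\le2\|g\|_{\mathbf C}^2$.

(d). The second constraint in the construction implies $U\subset W_{I_0}$. For $I\ne I_0$ we have $G_I\perp W_{I_0}$. ∎

### A.5. Proof of Lemma 3.2

(a). Let $\boldsymbol\Theta=\mathbf C^{-1}$. The cosines $r_i$ at a cut are the singular values of $\boldsymbol\Theta_{11}^{-1/2}\boldsymbol\Theta_{12}\boldsymbol\Theta_{22}^{-1/2}$. Jacobi's determinant identity gives

$$\prod_i(1-r_i^2)=\frac{\det\boldsymbol\Theta}{\det\boldsymbol\Theta_{11}\det\boldsymbol\Theta_{22}}=\frac{\det\mathbf C}{\det\mathbf C_{11}\det\mathbf C_{22}}.$$

Hence $\sum_ir_i^2\le2\mathcal I(\mathbf C)$. Also, $\boldsymbol\Theta_{12}=-\mathbf C_{11}^{-1}\mathbf C_{12}\boldsymbol\Theta_{22}$ has rank at most $\mathcal R(\mathbf C)$.

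(b). By the Courant–Fischer theorem, at most $k$ cosines exceed $\delta$ if and only if the past has a subspace of codimension at most $k$ whose cosines with the future are all at most $\delta$. Put $x=1/(8M)$. We have $(1+x)^{-1}\mathbf C^{-1}\preceq\mathbf C'^{-1}\preceq(1-x)^{-1}\mathbf C^{-1}$. If two vectors have absolute cosine at most $1/(4M)$ for $\mathbf C^{-1}$, then for $\mathbf C'^{-1}$ their absolute cosine is at most

$$\Big(\frac1{4M}+\frac x{1-x}\Big)(1+x)\le\frac1{2M}.$$

(c). Let $E_m$ be $e^{-mv_0}$ times the $m\times m$ Toeplitz determinant of $f$. The sequence $E_m$ is nondecreasing, and by the strong Szegő theorem its limit is $\exp(\sum_{j\ge1}j|v_j|^2)$ (Simon [26], Chapter 6). At the cut $m$, the determinant ratio defining $\mathcal I$ equals $E_mE_{N-m}/E_N\le E_m$. ∎

### A.6. An oracle inequality for stable blocks

Write $\|\cdot\|_*=\|\cdot\|_{\boldsymbol\Sigma+\zeta\mathbf I}$.

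**Lemma A.2.** *Assume Conditions 1 and 3, and condition on the blocks. Suppose that $\sum_B\|g_B\|_*^2\le K\|g\|_*^2$ for all $g\in\mathbb R^p$, where $K\ge1$. There is an absolute constant $C$ such that, if $n\ge CKsM(d+\ell)$, then with probability at least $1-3\eta$,*

$$\mathcal E\le CK\sigma^2sM(d+\ell)/n.$$

*Proof.* By Theorem 3.1(b), $\mathbf b^*$ is supported on a set $\mathcal B$ of at most $s_1=s(M+1)$ blocks. Put $m=\lceil256Ks_1\rceil$. We use three events, each of probability at least $1-\eta$.

First, for every $g$ with at most $m$ nonzero blocks,

$$\tfrac12\|g\|_*^2\le\|g\|_n^2\le2\|g\|_*^2. \tag{A.6}$$

Indeed, the singular values of an $n\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek [8]). We apply this with $d'\le md$ and take a union bound over at most $p^m$ choices of blocks. Integration in $t$ extends (A.6), and the hypothesis of the lemma, to vectors of functions.

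Second, let $\mathbf P_B$ be the projection onto the image of block $B$ under $\mathbf Z$, and let $\boldsymbol\varepsilon$ be the vector of noise functions. Gaussian concentration and a union bound give $\|\mathbf P_B\boldsymbol\varepsilon\|\le\sigma(\sqrt d+\sqrt{2\ell})=\rho\sqrt n/2$ for all $B$.

Third, Gaussian concentration gives $n^{-1}\|\mathbf Z(\mathbf b-\mathbf b^*)\|^2\le4\|\mathbf b-\mathbf b^*\|_{\boldsymbol\Sigma}^2$. By Condition 3,

$$e^2:=n^{-1}\|\mathbf Z(\mathbf b-\mathbf b^*)\|^2+\zeta\|\mathbf b^*\|^2\le4s\sigma^2/n\le\rho^2Ks_1.$$

Let $\mathbf h=\widehat{\mathbf b}-\mathbf b^*$ and $H=\sum_B\|\mathbf h_B\|_n$. We may assume $H>0$. Comparing the objective (3.1) at $\widehat{\mathbf b}$ and at $\mathbf b^*$ gives

$$\|\mathbf h\|_n^2+\rho H\le2e\|\mathbf h\|_n+4\rho\sum_{B\in\mathcal B}\|\mathbf h_B\|_n. \tag{A.7}$$

We now use Maurey's sampling argument, as in Oliveira [15]. Draw $m$ blocks independently, with probabilities $\|\mathbf h_B\|_n/H$. Let $\widetilde{\mathbf h}$ be the average of the corresponding vectors $H\mathbf h_B/\|\mathbf h_B\|_n$. Its mean is $\mathbf h$, so by (A.6),

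$$\|\mathbf h\|_*^2\le E\|\widetilde{\mathbf h}\|_*^2\le2E\|\widetilde{\mathbf h}\|_n^2\le2\|\mathbf h\|_n^2+2H^2/m. \tag{A.8}$$

Consequently,

$$\sum_{B\in\mathcal B}\|\mathbf h_B\|_n\le\sqrt{2Ks_1}\,\|\mathbf h\|_*\le2\sqrt{Ks_1}\,\|\mathbf h\|_n+H/8.$$

Put $x=10\rho\sqrt{Ks_1}$. Then (A.7) becomes $\|\mathbf h\|_n^2+\rho H/2\le x\|\mathbf h\|_n$. Hence $\|\mathbf h\|_n\le x$ and $H\le x^2/(2\rho)$, and (A.8) gives $\|\mathbf h\|_*^2\le3x^2$. The triangle inequality, Condition 3 and the bound on $e$ complete the proof. ∎

### A.7. Proof of Theorem 4.1

We fix a curve and drop the index $q$, so that $\|\cdot\|_*$ now refers to that curve. We will show that

$$\dim G_I\le C\Lambda^2M^4,\qquad\sum_I\|g_I\|_*^2\le505A^2\|g\|_*^2. \tag{A.9}$$

If $N<100\Lambda$, there is a single nonzero block and both claims are immediate. Otherwise put $F=f+\zeta$ and $\Delta=\pi/J$. Then $7\pi\Lambda\le N\Delta\le14\pi\Lambda$ and $(2\pi)^{-1}\int F\le2$. We write $\widetilde g(\omega)=\sum_ag(a)e^{\mathrm ia\omega}$.

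*Step 1: the spectral estimate.* Let $b=\lfloor N/\Lambda\rfloor\ge N/(2\Lambda)$. For $\Delta\le|\omega|\le\pi$,

$$|\widetilde u(\omega)|^2\le N\{\pi/(b|\omega|)\}^{2\Lambda}\le Ne^{-2\Lambda}\le\zeta/2.$$

The number $u_l^*\mathbf T(F)u_l$ is the average of $F$ against the probability density $|\widetilde u|^2/(2\pi)$ centered at $\omega_l$. Since $F$ is monotone and $F\ge\zeta$, for $2\le l\le J$ we have

$$\tfrac12F(\min\{\omega_{l+1},\pi\})\le u_l^*\mathbf T(F)u_l\le F(\omega_{l-1})+\zeta\le2F(\omega_{l-1}).$$

Apply chi-squared tail bounds to the real and imaginary parts of $u_l$. Since $n_0\ge C\ell$, with probability at least $1-\eta$ every $\widehat F_l$, for every curve, is within a factor two of its mean. On this event,

$$\frac{F(\min\{\omega_{l+1},\pi\})}{8A}\le\mu_l\le4F(\omega_{l-1}),\qquad2\le l\le J. \tag{A.10}$$

Monotonicity gives $F(\Delta)\le J+1\le N$, so $\zeta\le\mu_l\le4N$. The sequence $\mu_l$ therefore drops at most $C\Lambda$ times. At most $C\Lambda$ indices are not good, and $\dim U\le C\Lambda^2$.

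*Step 2: comparison of the covariances.* On $[\omega_l,\omega_{l+1}]$, (A.10) gives $F_0\le\mu_{l+2}\le4F$. Hence

$$\|g\|_{\mathbf C}^2\le4A\|g\|_*^2\qquad\text{for all }g. \tag{A.11}$$

If $l$ is good, then on the same interval $F\le F(\omega_l)\le8A\mu_{l-1}=8AF_0$.

If $l$ is not good and $g\perp U$, then $\widetilde g$ vanishes to order $j_0=330\Lambda$ at $\omega_l$. On that interval, Taylor's formula gives

$$|\widetilde g(\omega)|^2\le N\|g\|^2\{(N\Delta)^{j_0}/j_0!\}^2\le Ne^{-2j_0}\|g\|^2\le\zeta\|g\|^2/2.$$

Integrating $F|\widetilde g|^2$ and using $\mathbf C\succeq\zeta\mathbf I$, we obtain

$$\|g\|_*^2\le8A\|g\|_{\mathbf C}^2+\zeta\|g\|^2\le9A\|g\|_{\mathbf C}^2\qquad\text{for }g\perp U. \tag{A.12}$$

*Step 3: stability.* Theorem 3.1(c) and (d), with (A.11) and (A.12), give

$$\sum_{I\ne I_0}\|g_I\|_*^2\le144A^2\|g\|_*^2.$$

The vector $g-g_{I_0}$ is also orthogonal to $U$, and $\|g-g_{I_0}\|_{\mathbf C}\le3\|g\|_{\mathbf C}$. Hence $\|g-g_{I_0}\|_*\le18A\|g\|_*$, and so $\|g_{I_0}\|_*\le19A\|g\|_*$. This proves the second claim in (A.9).

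*Step 4: the sizes of the blocks.* The function $\ln F_0$ has total variation at most $C\Lambda$. Its derivative has total variation at most $C\Lambda/\Delta\le CN$. Its Fourier coefficients therefore satisfy $|v_j|\le C\min(\Lambda/j,N/j^2)$.

Lemma 3.2(c) gives $\mathcal I(\mathbf C)\le C\Lambda^2M$, and Lemma 3.2(a) gives $k(\mathbf C)\le C\Lambda^2M^3$. Theorem 3.1(a) now proves the first claim in (A.9).

Finally, sum (A.9) over the curves and use Condition 2. Lemma A.2 applies with $K=505A^3$, and (4.1) follows. ∎

### A.8. Proofs of Theorem 4.2 and Corollary 4.3

In all three cases, with probability at least $1-\eta$, for every $q$,

$$\Big(1-\frac1{8M}\Big)(\boldsymbol\Sigma_q+\zeta\mathbf I)\preceq\mathbf C_q\preceq\Big(1+\frac1{8M}\Big)(\boldsymbol\Sigma_q+\zeta\mathbf I).$$

In case (a) this is trivial. In case (b) it follows from the singular value bound used for (A.6). In case (c) both matrices are diagonal in the Fourier basis, and it follows from chi-squared tail bounds at the $N$ frequencies.

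Lemma 3.2(a) and (b) give $k(\mathbf C_q)\le\min(32M^2\mathcal I,\mathcal R)$. By Theorem 3.1(a), $d\le CM\{1+\min(M^2\mathcal I,\mathcal R)\}$. By Theorem 3.1(c) and Condition 2, Lemma A.2 applies with $K=6A$. This proves Theorem 4.2.

For the corollary, the optimality of the truncated singular value decomposition gives

$$\|[\mathbf Z\widehat{\mathbf b}]_m-\mathbf Z\widehat{\mathbf b}\|\le\|[\mathbf Z\mathbf b]_m-\mathbf Z\widehat{\mathbf b}\|.$$

Two applications of the triangle inequality and (4.1) complete the proof. ∎

## References

[1] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

[2] Buhai, R.-D., Ding, J. and Tiegel, S. (2024) Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[3] Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025) Sparse linear regression is easy on random supports. arXiv:2511.06211.

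[4] Chandrasekaran, S., Gu, M. and Pals, T. (2006) A fast ULV decomposition solver for hierarchically semiseparable representations. *SIAM J. Matrix Anal. Appl.*, **28**, 603–622.

[5] Cohen, A. (2003) *Numerical Analysis of Wavelet Methods*. Elsevier.

[6] Dahmen, W. and Kunoth, A. (1992) Multilevel preconditioning. *Numer. Math.*, **63**, 315–344.

[7] Daubechies, I. (1992) *Ten Lectures on Wavelets*. SIAM.

[8] Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 317–366. North-Holland.

[9] Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2021) On the power of preconditioning in sparse linear regression. In *Proc. 62nd IEEE FOCS*.

[10] Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2023) Feature adaptation for sparse linear regression. In *Advances in Neural Information Processing Systems*, **36**.

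[11] Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2024) Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[12] Koltchinskii, V. and Minsker, S. (2013) $L_1$-penalization in functional linear regression with subgaussian design. arXiv:1307.8137.

[13] Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011) Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, **39**, 2164–2204.

[14] Luo, R., Qi, X. and Wang, Y. (2016) Functional wavelet regression for linear function-on-function models. *Electron. J. Stat.*, **10**, 3179–3216.

[15] Oliveira, R. I. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, **166**, 1175–1194.

[16] Ostrovskii, D. M. (2024) Near-optimal and tractable estimation under shift-invariance. arXiv preprint.

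[17] Owhadi, H. (2017) Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*, **59**, 99–149.

[18] Ramsay, J. O. and Silverman, B. W. (2005) *Functional Data Analysis*, 2nd ed. Springer.

[19] Raskutti, G., Wainwright, M. J. and Yu, B. (2011) Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, **57**, 6976–6994.

[20] Rasmussen, C. E. and Williams, C. K. I. (2006) *Gaussian Processes for Machine Learning*. MIT Press.

[21] Roche, A. (2023) Lasso in infinite dimension: application to variable selection in functional multivariate linear regression. *Electron. J. Stat.*, **17**. arXiv:1903.12414.

[22] Tausch, J. and White, J. (2003) Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM J. Sci. Comput.*, **24**, 1610–1629.

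[23] Villemoes, L. F. (1992) Energy moments in time and frequency for two-scale difference equation solutions and wavelets. *SIAM J. Math. Anal.*, **23**, 1519–1543.

[24] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. 27th COLT*, 921–948.

[25] Zhao, Y., Ogden, R. T. and Reiss, P. T. (2012) Wavelet-based LASSO in functional linear regression. *J. Comput. Graph. Statist.*, **21**, 600–617.

[26] Simon, B. (2005) *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.
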